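# Out-of-Order Labeling: A Square-Root Speed-Up for Pricing Short Pickup-and-Delivery Routes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pricing in pickup-and-delivery problems asks for a cheapest route serving at most $k$ out of $n$ requests. Forward, backward, and bidirectional labeling all create at least $N=\binom nk$ labels in the worst case, even with strong dominance. We show that $N^{1/2+o(1)}$ labels suffice if the segments of a route are built out of chronological order. This holds for $k\to\infty$ and $k/n\to0$, for arbitrary real reduced costs, and for resources with $N^{o(1)}$ states, such as polynomially bounded integer times and loads. It also gives an arc-flow formulation of that size with the exact set-covering bound. The exponent $1/2$ is optimal among pure dynamic programs, which use only minima and additions. We prove this throughout the stated range for time-dependent costs, and for ordinary arc costs when $k/n$ tends to zero slowly. For time-dependent costs and large fixed $k$, the exponent is also optimal among all linear-programming formulations. When one route serves all requests, reordering no longer helps: every pure dynamic program for the asymmetric single-vehicle problem needs $3^{n-o(n)}$ operations, which matches Psaraftis's algorithm of 1980.

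*Key words:* vehicle routing, pickup-and-delivery, column generation, labeling, extended formulations, lower bounds

## 1. Introduction

In a *pickup-and-delivery problem*, vehicles carry loads between pairs of locations. Both locations of a request must lie on the same route, and the pickup must come first. Psaraftis (1980) solved the single-vehicle case with $n$ requests by a dynamic program with $O(n^23^n)$ operations. For the multi-vehicle problem with time windows (PDPTW), the leading exact methods generate routes as columns (Dumas *et al.*, 1991; Ropke and Cordeau, 2009). Their pricing problem is solved by labeling, and each label records the requests that are on board.

Bidirectional labeling (Righini and Salani, 2006) builds the two halves of a route separately. Gschwind *et al.* (2018) made it compatible with strong dominance in both directions and reduced pricing times by about 40 percent. The usual argument for meeting in the middle promises much more. If a route visits $k\ll n$ ordinary customers, each half visits only $k/2$, so the number of customer sets drops from $N=\binom nk$ to roughly $\sqrt N$. With pickups and deliveries this argument fails: a route may load $k$ requests before it unloads any, and then both halves involve all of them. We ask whether the square root can be obtained in another way, and whether one can do better still.

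Our algorithm gives up the chronological order. It cuts a route into segments and labels them in an order in which only about $k/2$ requests are half processed at any moment. A delivery may therefore be processed before its pickup. We call $k\to\infty$, $k/n\to0$ the *short-route range*. The results are the following.

1. In the short-route range, and for resources with $N^{o(1)}$ states, elementary pricing with arbitrary reduced costs takes $N^{1/2+o(1)}$ operations (Theorem 1 and Corollary 1). No triangle inequality is needed. For unrestricted times and demands and large fixed $k$, we obtain the weaker bound $O(n^{(2/3+\varepsilon)k})$ for the PDPTW (Proposition 2).
2. With time-dependent costs, every pure dynamic program needs $N^{1/2-o(1)}$ operations in the short-route range. For large fixed $k$, every linear-programming (LP) formulation needs $n^{k/2-o(k)}$ inequalities (Theorem 2).
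3. With ordinary arc costs and $k=\lfloor\kappa n\rfloor$ for a fixed $\kappa>0$, every pure dynamic program needs at least $\sqrt N$ operations for large $n$. For $k=n$ it needs $3^{n-o(n)}$ (Theorem 3 and Corollary 2).

We know of no earlier bound $N^{1-\Omega(1)}$ for PDPTW pricing with arbitrary reduced costs. The closest algorithmic idea is to process a pattern along a tree decomposition, as in color coding (Alon *et al.*, 1995) and in the search for $k$-opt moves (Cygan *et al.*, 2019). Without resources and for fixed $k$, this even gives an exponent near $k/3$ through the pathwidth bound of Fomin *et al.* (2009). However, it may cut a route at $\Theta(k)$ places, and with resources a time and a load must be stored at each cut. We make only $o(k)$ cuts.

Our lower bounds for dynamic programs use the model in which Jerrum and Snir (1982) proved the base 2 optimal for the traveling salesman problem (TSP). Recent algorithms based on cancellation lie outside this model. They solve the TSP in subexponential time (see Wu *et al.*, 2026) and evaluate sparse constraint networks with arbitrarily small exponents (Gaspers, 2026). The latter method takes time polynomial in the largest cost. It can be expected to give smaller pricing exponents for small integer costs, but it does not cover arbitrary reduced costs.

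Section 2 defines the problem and develops the algorithm. Section 3 proves the lower bounds, and Section 4 concludes.

## 2. Out-of-Order Labeling for PDPTW

Request $i\in[n]=\{1,\dots,n\}$ has the pickup vertex $i$ and the delivery vertex $i+n$, which we call *partners*. The origin depot $0$ has no ingoing arcs, and the destination depot $2n+1$ has no outgoing arcs. We assume $n\ge2$.

Resources are described by a set $\Sigma$ of $\rho$ states and an initial state $\sigma_0$. Each arc $(i,j)$ has a partial *resource extension function* $f_{ij}:\Sigma\to\Sigma$, computable in polynomial time. In the PDPTW with integer data, horizon $T$, and capacity $Q$, we have $\Sigma=\{0,\dots,T\}\times\{0,\dots,Q\}$ and

$$f_{ij}(t,l)=(\max\{t+t_{ij},a_j\},\ l+q_j).$$

Here $t_{ij}$ is the travel time, $[a_j,b_j]$ the time window, and $q_j$ the demand, with $q_{i+n}=-q_i$. The function is defined if the new time is at most $b_j$ and the new load lies in $[0,Q]$.

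A *route* is an elementary $0$-$(2n+1)$-path that satisfies pairing and precedence and along which all extensions are defined. Let $\Omega_k$ be the set of routes serving at most $k$ requests. This limit may be imposed or may follow from the other constraints.

An *event* is a pair $(i,\sigma)$ of a vertex and a state. A *step* leads from an event $(i,\sigma)$ to an event $(j,f_{ij}(\sigma))$. Each step has a real cost, and the cost $c_r$ of a route $r$ is the sum over its steps. Costs are *ordinary* if they depend only on the arc. Time-dependent costs are also covered by this definition.

### 2.1. Master Program

Let $a_{ir}$ indicate whether route $r$ serves request $i$, and let $K$ be the fleet size. The set-covering bound is

$$\min\Big\{\sum_{r\in\Omega_k}c_r\lambda_r:\ \sum_r a_{ir}\lambda_r\ge1\ \ (i\in[n]),\ \ \sum_r\lambda_r\le K,\ \ \lambda\ge0\Big\}.\tag{1}$$

The dual prices of (1), and those of any cuts on arc flows, can be distributed over the steps. Pricing therefore means finding a cheapest route in $\Omega_k$ for given real step costs.

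### 2.2. Subproblem

*Chronological Labeling.* In the algorithm of Gschwind *et al.* (2018), forward labels collect dual prices at pickups and backward labels collect them at deliveries. A label can dominate another one at the same vertex only if it is no more expensive and its open requests are a subset of the other's. Given a half-way point $t^*$, forward labels are extended while their time is at most $t^*$, and backward labels while their time exceeds $t^*$. The extreme choices of $t^*$ give monodirectional labeling.

**Proposition 1.** *For all $1\le k\le n$, there is a PDPTW pricing instance with $T=2k+1$, $Q=k$, and at most $k$ requests per route on which this algorithm keeps at least $N$ labels for every half-way point.*

*Proof.* Take the complete graph with unit travel times, costs, and demands, and give each request the dual price 4. Pickups have the window $[1,k]$ and deliveries the window $[k+1,2k]$.

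A forward label at a pickup has visited only pickups. If there are $j$ of them, its time is $j$ and its reduced cost is $-3j$ plus a constant. Hence only a label with the same open set can dominate it. If $t^*\ge k$, induction on $j$ shows that every $k$-set is the open set of a retained forward label. If $t^*<k$, the symmetric argument applies to backward labels, which have time $2k+1-j$ after $j$ deliveries. □

*Ordering the Segments.* Fix an integer $\ell\ge2$, and put

$$\Delta=\lceil 2k/\ell\rceil,\qquad w=\frac{\Delta(\ell+4)}4\le\frac k2+\frac{2k}\ell+\frac\ell4+1.\tag{2}$$

A step *visits* the vertex at which it ends. Cut the steps of a route in $\Omega_k$ into $\ell$ consecutive, possibly empty *segments*, each with at most $\Delta$ visits to request vertices. We process the segments in some order, and each segment in forward direction. A request is *pending* if exactly one of its two visits has been processed.

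**Lemma 1.** *The segments can be ordered so that at most $w$ requests are pending at any moment.*

*Proof.* Always continue with an unprocessed segment that completes the most pending requests. Let $p_m$ be the number of pending requests when $m$ segments remain. We claim that

$$p_m\le\Delta\,\frac{m(\ell-m)}{\ell-1}.\tag{3}$$

This holds for $m=\ell$ and $m=0$, where $p_m=0$. Suppose it holds for some $m\ge2$. The chosen segment completes $e\ge p_m/m$ pending requests and leaves at most $\Delta-e$ new ones pending. Thus

$$p_{m-1}\le\Big(1-\frac2m\Big)p_m+\Delta\le\Delta\,\frac{(m-2)(\ell-m)+\ell-1}{\ell-1}=\Delta\,\frac{(m-1)(\ell-m+1)}{\ell-1},$$

which proves (3).

Between segments, the number of pending requests is therefore at most $\Delta\ell^2/(4\ell-4)\le\Delta(\ell+2)/4$. Each visit changes it by at most one. Any moment within a segment is at most $\Delta/2$ request visits away from one of the segment's ends, which gives the bound $w$. □

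*Labels and Extensions.* Storing the set of completed requests would destroy the gain of Lemma 1, so we enforce elementarity by color coding (Alon *et al.*, 1995). Naor *et al.* (1995) construct a family $\mathcal H$ of $2^{O(k)}\log n$ maps $h:[n]\to[k]$ such that every set of at most $k$ requests is mapped injectively by some $h\in\mathcal H$. The construction takes time $2^{O(k)}n\log n$.

A label is a tuple $(h,u,U,s,x,C,O)$ with the following attributes:

- $h\in\mathcal H$ is the coloring.
- $u=(u_0,\dots,u_\ell)$ lists the boundary events, with $u_0=(0,\sigma_0)$ and $u_\ell$ at vertex $2n+1$. Segment $s$ must lead from $u_{s-1}$ to $u_s$.
- $U\subseteq[\ell]$ contains the finished segments, $s\notin U$ is the current segment, and $x$ is the current event.
- $C\subseteq[k]$ is the set of colors used so far.
- $O$ contains one pair $(j,s')$ for each pending request, namely its visited vertex $j$ and the segment $s'$ of that visit.

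Only labels with $|O|\le\min\{w,k\}$ are admitted. The initial labels have arbitrary $h$, $u$, and $s$, together with $x=u_{s-1}$ and $U=C=O=\varnothing$. The attributes $h$ and $u$ never change.

**Rule 1.** *(Step) A step from $x$ to an event $x'$ at vertex $j$ replaces $x$ by $x'$. It is allowed in the following cases only.*

*(a) $j=2n+1$.*

*(b) $j$ belongs to a request $i$ with $h(i)\notin C$. Then $h(i)$ is added to $C$, and $(j,s)$ is added to $O$.*

*(c) The partner $j'$ of $j$ occurs in a pair $(j',s')\in O$, and either $j$ is a delivery with $s'\le s$ or $j$ is a pickup with $s<s'$. Then this pair is removed from $O$.*

**Rule 2.** *(Jump) If $x=u_s$, then $s$ may be added to $U$. Labeling continues with any unfinished segment $s'$ at the event $u_{s'-1}$. If no segment remains and $O=\varnothing$, it ends.*

The *label network* has the labels as nodes and these extensions as arcs. A source is joined to all initial labels, and every ending leads to a sink. Arcs from Rule 1 carry their step and its cost, and all other arcs are free. The network itself does not depend on the costs. A shortest-path computation in it keeps one cheapest partial solution per label.

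**Theorem 1.** *For all $1\le k\le n$ and $\ell\ge2$, the label network is acyclic, and the step sets of its source-sink paths are exactly the routes in $\Omega_k$. Its size and its construction time are at most*

$$\ell^{O(k)}\,(n\rho)^{O(\ell)}\,(n/k)^{k/2+2k/\ell}.\tag{4}$$

*Proof.* Cases (b) and (c) increase $2|C|-|O|$, a jump increases $|U|$, and case (a) can be followed only by a jump. Hence the network is acyclic.

Consider a source-sink path, and put its segments in the order $1,\dots,\ell$. Consecutive segments meet in the same event. They therefore form a walk from $(0,\sigma_0)$ to the destination along which all resource extensions are defined. A request enters $O$ at most once, because its color stays in $C$. While it is pending, only its other vertex can be visited, and afterwards neither vertex can. Since $O$ is empty at the end, the walk is elementary and satisfies pairing. The condition in (c) gives precedence, because each segment is processed in forward direction. The walk is thus a route, and it serves at most $k$ requests because there are $k$ colors.

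Conversely, take a route in $\Omega_k$. Choose $h$ injective on its requests, cut the route into segments, let $u$ list the boundary events, and process the segments in the order of Lemma 1. The first processed visit of each request is allowed by (b). If the second one is the delivery, then $s'\le s$ by precedence. If it is the pickup, then the delivery was processed earlier and so lies in a different segment, which gives $s<s'$. In both cases (c) applies. By Lemma 1, all labels on the way are admitted.

It remains to count. The number of possible sets $O$ is at most

$$\sum_{j\le\min\{w,k\}}\binom nj(2\ell)^j\le(2\ell)^k\sum_{j\le w}\Big(\frac nk\Big)^j\frac{k^j}{j!}\le(2e\ell)^k\Big(\frac nk\Big)^w.$$

The other attributes take at most $|\mathcal H|\,((2n+2)\rho)^{\ell+1}\,2^\ell\,\ell\,2^k$ values. Each label has $O(n+\ell)$ extensions, which are found in polynomial time. Together with (2), this gives (4). □

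**Corollary 1.** *In the short-route range, suppose that $\rho\le N^{o(1)}$.*

*(a) Pricing with arbitrary real step costs takes $N^{1/2+o(1)}$ operations.*

*(b) The program (1) has an equivalent arc-flow formulation of size $N^{1/2+o(1)}$. For rational costs, its value can be computed in time $N^{1/2+o(1)}$ times a polynomial in the input length.*

*Proof.* We have $N\ge(n/k)^k$. Hence $k$, $\log n$, and $\log\rho$ are all $o(\log N)$. If $\ell$ tends to infinity slowly enough, (4) is at most $N^{1/2+o(1)}$, and (a) is a shortest-path computation in an acyclic network.

For (b), send a flow of value at most $K$ through the network. For each pickup, require at least one unit on the arcs that visit it. Flow decomposition shows that this is equivalent to (1). Finally, (a) is a separation oracle for the dual of (1), which has $n+1$ variables. The ellipsoid method needs polynomially many calls to it (Grötschel *et al.*, 1988). □

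The assumption on $\rho$ holds for the PDPTW whenever $T$ and $Q$ are polynomial in $n$. For such instances and fixed $k\ge2$, the choice $\ell=\lceil\sqrt k\rceil$ gives $n^{k/2+O(\sqrt k)}$ operations, compared with $\Omega(n^k)$ labels in Proposition 1. Since no triangle inequality was used, arcs may be removed freely by branching or variable fixing.

### 2.3. Unrestricted Times and Demands

If times and demands are large, the boundary events cannot be enumerated. A smaller gain is still possible. We combine the separator technique of Abboud and Lewi (2013) with range searching for additive inequalities, as in Abo Khamis *et al.* (2019).

**Proposition 2.** *For every $\varepsilon>0$ and every sufficiently large fixed $k$, PDPTW pricing with ordinary arc costs and arbitrary real times and demands takes $O(n^{(2/3+\varepsilon)k})$ operations.*

*Proof.* Enumerate the length of the route and the pairing of its positions. Also enumerate $h\in\mathcal H$ and an assignment of distinct colors to the pairs. It remains to choose a request of the prescribed color for each pair.

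Join two pairs if they contain consecutive positions, and add isolated nodes until there are $k$ nodes. This graph has maximum degree 4. For large $k$, it has a path decomposition with bags of size at most $(1/3+\varepsilon)k$ (Fomin *et al.*, 2009). Sweep this decomposition, introducing or forgetting one node at a time. At some moment, the forgotten nodes $X$, the bag $W$, and the remaining nodes $Y$ satisfy $|X|=|Y|$. No edge joins $X$ and $Y$.

Fix the requests on $W$, and list the choices on $X$ and on $Y$ that use existing arcs only. The time windows hold if and only if, for all positions $p\le p'$, the window opening at $p$ plus the travel time from $p$ to $p'$ is at most the window closing at $p'$. The capacity gives one further inequality per position. Each of these $O(k^2)$ inequalities, and also the cost, splits into a term depending on $X$ and a term depending on $Y$.

For each choice on $X$, the best compatible choice on $Y$ is therefore an orthogonal range-minimum query in fixed dimension. A range tree answers it in polylogarithmic time after near-linear preprocessing. The total effort is $n^{(k+|W|)/2}$ times a polylogarithmic factor. □

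## 3. Optimality Results

We first describe the model of computation. We then treat time-dependent costs and finally ordinary arc costs.

### 3.1. Pure Dynamic Programs

A *pure dynamic program* is a circuit whose inputs are cost variables or constants, and whose gates compute the minimum or the sum of two earlier values. It may depend arbitrarily on all other data of the instance. It must return the optimal value for all real costs. Its *size* $S$ is the number of gates. Psaraftis's recursion and the algorithm of Theorem 1 are of this kind. So is any recursion over a cost-independent state space that merges partial solutions, in any number of directions.

Identify the feasible solutions with their incidence vectors, which form a set $\Omega$ of 0/1-vectors. A *product* is a triple of nonempty sets $F_1,F_2,F_3$ of 0/1-vectors, its *factors*, with $F_1+F_2+F_3\subseteq\Omega$. The next lemma is a form of the decomposition of Jerrum and Snir (1982).

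**Lemma 2.** *A pure dynamic program of size $S$ for $\Omega$ yields at most $S$ products with the following property. Take any $r\in\Omega$ and mark at least two of its 1-entries. Then $r=r_1+r_2+r_3$ with $r_a\in F_a$ for one of the products, where each $r_a$ contains at most half of the marked entries.*

*Proof.* Scaling the costs and passing to the limit shows that all constants can be replaced by 0. Each gate $g$ then minimizes over a set $P_g$ of nonnegative integer vectors. A minimum gate takes the union of its input sets, and an addition gate takes their Minkowski sum. The output set has the same convex hull as $\Omega$. Since $\Omega$ consists of 0/1-vectors, the two sets are equal.

For an addition gate with input sets $F_1$ and $F_2$, let $F_3$ contain all nonnegative integer vectors $z$ with $z+F_1+F_2\subseteq\Omega$. If $F_3$ is nonempty, this is a product.

Now descend from the output, maintaining $r=r_g+z$ with $r_g\in P_g$, $z\ge0$, and $z+P_g\subseteq\Omega$, where $r_g$ contains more than half of the marks. At a minimum gate, move to an input that produces $r_g$. At an addition gate, split $r_g=r_1+r_2$ and move to a summand with more than half of the marks, if there is one. A circuit input carries at most one mark, so the descent stops at an addition gate. There, $r_1$, $r_2$, and $r_3=z$ are as required. □

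### 3.2. Time-Dependent Costs

An *LP formulation* is a polyhedron that maps linearly onto the convex hull of the step-incidence vectors of the routes. Its size is the number of its inequalities. The unit flows in the label network form such a formulation.

The instances below encode a complete graph on the segments. The constant $1/2$ reflects the treewidth of its line graph (Harvey and Wood, 2015). Part (b) follows the entropy method of Chan *et al.* (2016) and Lee *et al.* (2015), applied to parity constraints as in Göös *et al.* (2018).

**Theorem 2.** *Let $\ell\ge3$ be odd and $\binom\ell2\le k\le n/2$. Let $k'$ be the largest multiple of $\binom\ell2$ not exceeding $k$, and let $m=\lfloor n/k\rfloor$. There is a PDPTW instance with $n$ requests, at most $k$ requests per route, $Q=k$, and $T\le(\ell+1)m^{2k/\ell}$ such that, for time-dependent costs,*

*(a) every pure dynamic program has size at least $m^{k'/2}$;*

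*(b) for fixed $k$ and $\ell$, every LP formulation has size $\Omega\big((n/\log n)^{k'/2}\big)$.*

*Proof.* Let $H=([\ell],E)$ be the multigraph with $g=k'/\binom\ell2$ edges between any two nodes. It has $k'$ edges and degree $d=2k'/\ell$. If its nodes are partitioned into classes of sizes $\ell_a\le\ell/2$, the number of edges between different classes is

$$\frac g2\Big(\ell^2-\sum_a\ell_a^2\Big)\ge\frac{g\ell^2}4>\frac{k'}2.\tag{5}$$

*The instance.* For each $e\in E$, create $m$ unit-demand requests $(e,\xi)$ with $\xi\in\{0,\dots,m-1\}$. The remaining requests have no arcs. The graph is layered, and the layers form $\ell$ consecutive blocks. Block $v$ has one layer for each of the $d$ edges at $v$. For an edge $e$ between $v<v'$, its layer in block $v$ contains its $m$ pickups, and its layer in block $v'$ contains their deliveries. Consecutive layers are completely joined, and the depots are joined to the first and the last layer.

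Put $\Theta=m^d$ and $T=(\ell+1)\Theta$. The first layer of block $v$ has the window $[v\Theta,v\Theta]$, and all other vertices have the window $[0,T]$. Leaving the origin takes no time. Leaving a vertex of request $(e,\xi)$ in the $j$-th layer of a block takes time $\xi m^{j-1}$. A block then takes less than $\Theta$ time units. The routes therefore correspond to the vectors $x\in\{0,\dots,m-1\}^E$.

The last vertex of block $v$ and its service time determine the restriction $x|_v$ of $x$ to the edges at $v$. We can thus give the step leaving that vertex an arbitrary cost $\gamma_v(x|_v)$, and all other steps the cost 0. Pricing becomes the minimization of $\sum_v\gamma_v(x|_v)$.

*Part (a).* Regard the values of the functions $\gamma_v$ as the cost variables. Each route uses exactly one variable per block. Hence, in any product, the variable of a block always comes from the same factor. Apply Lemma 2 with all $\ell$ variables of a route marked. Every route then lies in one of at most $S$ products in which each factor supplies at most $\ell/2$ blocks.

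Let $x$ and $x'$ lie in such a product, and let $e$ join blocks $v$ and $v'$ of different factors. Exchanging one factor gives a route that agrees with $x$ at $v$ and with $x'$ at $v'$. Thus $x_e=x'_e$. By (5), the product contains at most $m^{k'/2}$ of the $m^{k'}$ routes, which proves (a).

*Part (b).* For $z\in\{0,1\}^E$, let $\chi_v(z)=1$ if $\sum_{e\ni v}z_e$ is odd, and $\chi_v(z)=-1$ otherwise. Write $\chi_U=\prod_{v\in U}\chi_v$, and define

$$\Phi=\sum_v\frac{1-\chi_v}2-1,\qquad D=\sum_{|U|<\ell/2}\chi_U.$$

Since $\ell$ is odd, $\chi_{[\ell]}=-1$. Hence $0\le\Phi\le\ell$. Also $|D|\le2^\ell$.

Up to sign, $\chi_U$ is the parity character of the edges leaving $U$. For uniform $z$, orthogonality gives $\mathbb E[D]=\mathbb E[D\chi_v]=1$, and so $\mathbb E[D\Phi]=-1$.

Next, let $G\ge0$ depend only on a set $E'$ of fewer than $k'/2$ edges. By (5), $H-E'$ has a component with more than $\ell/2$ nodes. We have $\mathbb E[\chi_UG]=0$ unless $U$ is a union of components. Such a union satisfies $|U|<\ell/2$ exactly when it omits the large component. With $B$ ranging over the other components,

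$$\mathbb E[DG]=\mathbb E\Big[G\prod_B(1+\chi_B)\Big]\ge0.\tag{6}$$

Let $y$ assign a bit to each request $(e,\xi)$, and put $y_x=(y_{e,x_e})_{e\in E}$. For fixed $y$, the inequality $\Phi(y_x)\ge0$ has the form $\sum_v\gamma_v(x|_v)\ge1$. It is thus a valid linear inequality for the routes. By the factorization theorem of Yannakakis (1991), a formulation of size $S$ gives a representation

$$\Phi(y_x)=\sum_j\varphi_j(x)\psi_j(y)$$

with at most $S+1$ terms and $\varphi_j,\psi_j\ge0$. Normalize each $\psi_j$ to a probability density relative to the uniform distribution. Averaging over $y$ shows $\sum_j\varphi_j(x)\le\ell$. Multiplying by $D(y_x)$ and averaging over uniform $x$ and $y$ gives

$$-1=\sum_j\mathbb E_x\big[\varphi_j(x)\,\mathbb E_{y\sim\psi_j}D(y_x)\big].\tag{7}$$

We bound the terms of (7) from below. If $\max\psi_j>m^k$, then $\varphi_j\le\ell m^{-k}$ everywhere.

Otherwise, $\psi_j$ has relative entropy at most $k\ln m$ with respect to the uniform distribution. Put $\eta=1/(\ell2^{\ell+2})$ and start with the empty set $J$ of bits. As long as adding at most $k$ bits raises the relative entropy of the marginal on $J$ by more than $\eta^2$, add them. The process ends with $|J|\le J^*:=k^2\eta^{-2}\ln m$.

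By the chain rule and Pinsker's inequality, the law of $y_x$ is now, for every $x$, within $L_1$-distance $2\eta$ of the law obtained by resampling its bits outside $J$ uniformly. The density of the latter law depends only on the edges $e$ with $(e,x_e)\in J$. If there are fewer than $k'/2$ such edges, (6) gives $\mathbb E_{y\sim\psi_j}D(y_x)\ge-2^{\ell+1}\eta$. For large $m$, the fraction of vectors $x$ with at least $k'/2$ such edges is at most $2^k(J^*/m)^{k'/2}$.

Substituting these bounds in (7) yields

$$1\le\ell2^\ell\Big(2\eta+(S+1)\big(m^{-k}+2^k(J^*/m)^{k'/2}\big)\Big).$$

Since $\ell2^{\ell+1}\eta=1/2$ and $J^*=O(\log m)$, part (b) follows. □

Choose $\ell$ close to $k^{1/3}$. In the short-route range, the instance then has $\rho=N^{o(1)}$, and the bound in (a) is $N^{1/2-o(1)}$. This matches Corollary 1. For large fixed $k$, it has $\rho=n^{o(k)}$. Part (b) and Theorem 1 then show that its smallest LP formulation has size $n^{k/2\pm o(k)}$.

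### 3.3. Ordinary Arc Costs

We now consider the complete graph with one cost variable per arc. Let $\Omega$ be any set of elementary $0$-$(2n+1)$-paths with pairing and precedence that contains all such paths serving exactly $k$ requests. One example is $\Omega_k$ for the PDPTW with unit times and demands, $Q=k$, and the common window $[0,2k+1]$. Another, for $k=n$, is the set of tours of the single-vehicle problem.

A dynamic program may now cut a route at arbitrarily many places without storing any resource values. We show that doing so is too expensive, because the pieces must still form a single path. For this we use the following theorem of Raz and Spieker (1995), which Kluk and Nederlof (2025) applied to dynamic programs on graphs of bounded pathwidth.

> Consider the matrix whose rows and columns are the permutations of $[m]$, with entry 1 if the product of the two permutations is a single $m$-cycle. Covering its 1-entries requires $2^{\Omega(m\log\log m)}$ all-one submatrices.

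An arc $(i,j)$ uses the *out-port* of $i$ and the *in-port* of $j$. Each request has four ports.

**Lemma 3.** *In every product, each port can be given an owner $a\in\{1,2,3\}$ such that only members of $F_a$ use it. This can be done so that a request whose ports have different owners is served by every route of the product.*

*Proof.* Every route uses each depot port exactly once. Hence all members of one factor use that port, and no member of another factor does.

Now fix a request. If at most one factor uses its ports, give all four ports the same owner. Otherwise, some member of some factor $F_a$ uses a nonempty proper subset of them. A route uses either all four ports once or none of them. So the usage vectors of two members of one factor differ by $0$ or $\pm(1,1,1,1)$. All members of $F_a$ therefore use the same subset, and every route of the product serves the request. The usage vectors are then constant within each factor, which defines the owners. □

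**Theorem 3.** *Fix $\kappa\in(0,1]$, and let $k=\lfloor\kappa n\rfloor$. Every pure dynamic program for $\Omega$ with ordinary arc costs has size at least $\beta^{k-o(k)}$, where*

$$\beta=\begin{cases}\sqrt{8/\kappa}&\text{if }\kappa\le1/2,\\ 2+1/\kappa&\text{if }\kappa\ge1/2.\end{cases}$$

*Proof.* We draw a random route and bound the probability that one product of Lemma 2 accounts for it.

*The random route.* Put $\theta=\min\{1,2/(1+2\kappa)\}$, and take $M=k+\lfloor\theta k\rfloor$ slots in a row. A *pattern* partitions the slots into $k$ *groups*, of which $\lfloor\theta k\rfloor$ are pairs and the others are single slots. Choose a uniform pattern, and assign distinct requests to its groups uniformly at random. A pair holds the pickup in its earlier slot and the delivery in its later slot. A single slot holds the pickup followed immediately by the delivery, and we call its request *direct*. The result is a route in $\Omega$.

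The $M+1$ arcs that enter or leave slots are the *links*. If the route lies in a product, each link has the *color* of the factor that contains it. A slot is a *switch* if its two links have different colors. Let $\alpha_a$ be the fraction of slots whose entering link has color $a$. Put $\varepsilon=(\log\log n)^{-1/2}$. A coloring of the link positions is *admissible* if it has at most $\varepsilon M$ switches and all $\alpha_a\le1/2$.

Mark the $M$ links that enter slots. By Lemma 2, the route lies in one of at most $S$ products in such a way that it has more than $\varepsilon M$ switches or an admissible coloring.

*Step 1: Many switches.* Fix a product. We show that the route lies in it and has more than $\varepsilon M$ switches with probability $2^{-\omega(n)}$.

Condition on the set of served requests and on the set of direct requests. Contract each direct request to one node, and identify the two depots. There are $M!$ directed Hamiltonian cycles on the resulting $M+1$ nodes. The route is uniform among those that respect precedence, and these form a fraction of at least $2^{-n}$.

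The owners of the in-port and the out-port of every node are now fixed, and so is the number of switches. Suppose it exceeds $\varepsilon M$. Then, for some color $a$, the set $X$ of nodes at which $a$ owns the out-port but not the in-port has size $m\ge\varepsilon M/3$. Let $Y$ be the set of nodes at which $a$ owns the in-port but not the out-port.

Call a Hamiltonian cycle *consistent* if $a$ owns both ports or neither port of each of its arcs. Routes of the product are consistent. A consistent cycle alternates between $m$ paths of color $a$ from $X$ to $Y$ and $m$ paths of the other colors from $Y$ to $X$. It thus defines bijections $\pi:X\to Y$ and $\pi':Y\to X$ such that $\pi'\pi$ is an $m$-cycle. The pair $(\pi,\pi')$ is a 1-entry of the Raz–Spieker matrix.

Take two routes of the product that satisfy the conditioning. Combining the $F_a$-part of the first with the other parts of the second gives a member of $\Omega$. It is a single path, and it contains the same contracted arcs. Hence $\pi$ of the first route and $\pi'$ of the second again form a 1-entry. All pairs arising from the product therefore lie in one all-one submatrix.

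Let this submatrix contain a fraction $\delta$ of the 1-entries. The permutations of $X$ and of $Y$ act transitively on the 1-entries. So $O(\delta^{-1}m\log m)$ random images of the submatrix cover all of them with positive probability. The Raz–Spieker theorem gives $\delta\le2^{-\Omega(m\log\log m)}$.

The same permutations preserve consistency, so every 1-entry arises from equally many consistent cycles. The conditional probability is thus at most $2^n\delta$. Since $m=\Omega(\varepsilon n)$, this is $2^{-\Omega(n\sqrt{\log\log n})}$.

*Step 2: Typical patterns.* Fix an admissible coloring. The *type* of a group is the unordered pair formed by the color entering its first slot and the color leaving its last slot. There are three *pure* types $aa$ and three *mixed* types $aa'$. Let $k_\tau$ be the number of groups of type $\tau$, and put

$$p_{aa}=(1-\theta)\alpha_a+\theta\alpha_a^2,\qquad p_{aa'}=2\theta\alpha_a\alpha_{a'}\quad(a<a').$$

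Generate the pattern by applying a uniform permutation of the slots to a fixed pattern. At most $\varepsilon M$ groups contain a switch, so $\mathbb E[k_\tau]=kp_\tau+o(k)$. A transposition affects at most two groups. By the bounded-differences inequality for permutations (McDiarmid, 1989), a deviation of $\zeta k$ from the mean has probability at most $2e^{-\Omega(\zeta^2k)}$.

There are at most $3\sum_{j\le\varepsilon M}\binom Mj2^j=e^{o(k)}$ admissible colorings. Let $\zeta$ tend to zero slowly. Then, with probability $1-o(1)$, the pattern is *typical*: it satisfies $k_\tau=kp_\tau+o(k)$ uniformly for all admissible colorings.

*Step 3: Assigning the requests.* Fix a product, a typical pattern, and an admissible coloring. Give each request the type formed by the owners of the in-port of its pickup and the out-port of its delivery.

Suppose the route lies in the product and has this coloring. Then every group receives a request of its own type. By Lemma 3, all requests of mixed type are served. Their number must therefore equal the number $\nu$ of mixed groups. This leaves at most $\binom{n-\nu}{k-\nu}$ sets of served requests, each with at most $\prod_\tau k_\tau!$ assignments. The probability is at most

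$$\frac{\binom{n-\nu}{k-\nu}}{\binom nk}\cdot\frac{\prod_\tau k_\tau!}{k!}\le\kappa^{\nu}\,e^{-k\,\mathrm{Ent}(p)+o(k)},\tag{8}$$

where $\mathrm{Ent}(p)=-\sum_\tau p_\tau\ln p_\tau$.

Since all $\alpha_a\le1/2$, we have $\nu=k\theta(1-\sum_a\alpha_a^2)+o(k)\ge k\theta/2-o(k)$. To bound the entropy, distribute the mixed terms over their two colors. This gives $\mathrm{Ent}(p)=\sum_{a:\alpha_a>0}\alpha_a\Gamma(\alpha_a)$ with

$$\Gamma(x)=-y\ln(xy)-(1-y)\ln(2\theta x^2),\qquad y=1-\theta+\theta x.$$

Because $\theta x\le y\le1$,

$$\Gamma'(x)=\theta\ln\frac{2\theta x}y-\theta-\frac{2-y}x<0.$$

Hence $\mathrm{Ent}(p)\ge\Gamma(1/2)$. Substituting the value of $\theta$ gives

$$\Gamma(1/2)+\frac\theta2\ln\frac1\kappa=\Big(1-\frac\theta2\Big)\ln\frac4{2-\theta}+\frac\theta2\ln\frac2{\theta\kappa}=\ln\beta.$$

So (8) is at most $\beta^{-k+o(k)}$.

Summing over all products and all admissible colorings, we obtain $1-o(1)\le S\,\big(2^{-\omega(n)}+\beta^{-k+o(k)}\big)$. □

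**Corollary 2.** *(a) For fixed $\kappa\in(0,1]$, $k=\lfloor\kappa n\rfloor$, and large $n$, every pure dynamic program for $\Omega$ has size at least $\sqrt N$. Hence the exponent $1/2$ of Corollary 1(a) cannot be lowered by a pure dynamic program, even for the PDPTW with ordinary arc costs and $T=2k+1$.*

*(b) The smallest pure dynamic program for the asymmetric single-vehicle pickup-and-delivery problem has size $3^{n\pm o(n)}$. This remains true if it need only be correct for positive costs with the triangle inequality.*

*Proof.* We have $\beta^2\ge8/\kappa$ and $N\le(en/k)^k$. Since $8>e$, the first claim of (a) follows. It holds for every fixed $\kappa$, and hence also if $k/n$ tends to zero slowly enough.

For (b), the lower bound is Theorem 3 with $\kappa=1$, and the upper bound is due to Psaraftis (1980). Now suppose a circuit is correct only for positive costs with the triangle inequality. Any cost vector becomes one of these when a large constant $\Lambda$ is added to all arcs, and every tour cost then rises by $(2n+1)\Lambda$. For large $\Lambda$, each gate value is affine in $\Lambda$, with a slope independent of the original costs. Replace every minimum gate whose inputs have different slopes by the input with the smaller slope. The resulting circuit is no larger and is correct for all real costs. □

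## 4. Conclusions

Splitting a route at a half-way point does not give a square-root saving for pickup-and-delivery problems in the worst case, but reordering its segments does. In the short-route range and for resources with $N^{o(1)}$ states, pricing takes $N^{1/2+o(1)}$ operations, and the set-covering bound has an arc-flow formulation of the same size. No pure dynamic program achieves a smaller exponent throughout this range. When a single route serves all requests, the chronological recursion already has the best base among pure dynamic programs.

These results are asymptotic, and we report no experiments. The factor for the boundary events in (4) is large, so an implementation would need few segments and dominance on the boundary times.

Two questions remain open. For fixed $k$, our matching lower bounds use time-dependent costs, and we do not know whether they hold for ordinary arc costs. For unrestricted times and demands, we do not know whether the exponent $2/3$ of Proposition 2 can be lowered to $1/2$.
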